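# DISTRIBUTIONAL ROSENTHAL INEQUALITIES FOR SYMMETRIC STATISTICS WITH ARBITRARY KERNELS

Claude

*Autonomous unpublished manuscript*

Ibragimov and Sharakhmetov [1] found the order of $E|T_n|^p$ for the symmetric statistic

$$T_n=\sum_{1\le i_1<\dots<i_m\le n}Y(X_{i_1},\dots,X_{i_m})$$

of independent identically distributed variables in two cases: $Y\ge0$ and $p\ge1$, or $Y$ completely degenerate and $p\ge2$. Here we remove the assumptions of sign, degeneracy and integrability, and pass from moments to distributions. Using integrals over at most $m$ variables, we construct a random variable $\xi$ from the kernel. Up to constants depending only on $m$, the tail of $|T_n|$ lies between the tails of $\xi$ and of $N^{m-1}(\xi_1+\dots+\xi_N)$, where $N$ is Poisson and the $\xi_i$ are independent copies of $\xi$. Neither bound can be improved, whatever the tail of $\xi$. We deduce Rosenthal and Khintchine inequalities for all functions of moderate growth. For $m\ge2$ we also determine the rearrangement invariant Banach spaces in which the Rosenthal inequality holds.

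Giné, Latała and Zinn [2] proved the inequalities of [1] for non-identically distributed variables, with constants of the best order in $p$. Finer estimates for large $p$ are due to Adamczak [3] for degenerate kernels and to Meller [4] for chaoses. They involve norms of operator type and are not implied by our results. For small powers, the bounds of [2] contain a quantile of the statistic itself. Those of Rzeszut [5], for nonnegative kernels with $p\le1$ and degenerate kernels with $1\le p\le2$, contain an infimum over decompositions of the kernel. The closest results are those of Klass and Nowicki [6], [7], who treated all functions of moderate growth for $m=2$, first for nonnegative and then for arbitrary kernels. For $m=1$, the theory in rearrangement invariant spaces and the comparison with compound Poisson sums are in [8], [9]. Our construction develops the truncation levels of [6] and the recursive truncation used by Latała and Zinn [10] for nonnegative and sign-randomized kernels. The main new steps are Lemma 3, which shows that repeated truncation preserves the cancellations in a signed kernel, and the decomposition (14).

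Let $1\le m\le n$, and let $X_1,\dots,X_n$ be independent random variables with values in a measurable space. Write $[k]=\{1,\dots,k\}$. The letters $I,J,K,L$ denote subsets of $[n]$ with at most $m$ elements. By $E_J$ and $P_J$ we denote integration with $X_J=(X_i)_{i\in J}$ fixed at an arbitrary value. A *system of order $m$* is a family of real measurable functions $f_I=f_I(X_I)$. Put

$$T=\sum_I f_I,\qquad H_J=\sum_{I\supseteq J}f_I,\qquad H_J^*=\max_{K\supseteq J}|H_K|.$$

In the *symmetric case* the $X_i$ are identically distributed, $f_I=Y(X_I)$ for $|I|=m$ with $Y$ symmetric, and $f_I=0$ otherwise. Then $T=T_n$.

We define *scales* $s_J=s_J(X_J)$ by downward induction on $|J|$. For $t\ge0$ let

$$G^t_{J,I}=\mathbf 1\{s_K\le t\text{ whenever }J\subsetneq K\subseteq I\},$$

$$b^t_{J,I}=\mathbf 1\{s_I>t,\text{ and }s_K\le t\text{ whenever }J\subsetneq K\subsetneq I\},$$

$$\sigma_J^2(t)=E_J\Big(\sum_{I\supseteq J}f_IG^t_{J,I}\Big)^2,\qquad \lambda_J(t)=\sum_{I\supsetneq J}E_Jb^t_{J,I},$$

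$$s_J=\sup\{t>0:\ t^{-2}\sigma_J^2(t)+\lambda_J(t)>1\},\qquad \sup\emptyset=0.$$

In particular, $s_J=|f_J|$ when $|J|=m$. The scales are finite and measurable, and

$$\sigma_J(t)\le t,\qquad \lambda_J(t)\le1\qquad\text{for all }t\ge s_J. \tag{1}$$

Indeed, suppose that for $I\supsetneq J$ the function $|f_I|$ is bounded on $\{s_I\le t\}$ by a multiple of $t$, which may depend on $n$. By dominated convergence, $\sigma_J$ and $\lambda_J$ are right-continuous and $t^{-2}\sigma_J^2(t)+\lambda_J(t)\to0$ as $t\to\infty$. This gives the assertions for $J$. Then (1) bounds $|f_J|$ on $\{s_J\le t\}$ by a multiple of $t$, and the induction continues.

Call $J$ a *record* if $s_J>s_K$ for all $K\subsetneq J$. The empty set is always a record. Define a measure on $[0,\infty)$ by

$$\nu(\cdot)=\sum_JP(J\text{ is a record},\ s_J\in\cdot).$$

Its total mass lies between $1$ and $m+1$ (Lemma 2). Let $\xi,\xi_1,\xi_2,\dots$ be independent variables whose law is $\nu$ normalized, and let $N$ be an independent Poisson variable with mean $1$. Note that $\xi\ge s_\emptyset$.

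In the symmetric case there are only $m+1$ scale functions, and $n$ enters the recursion only through binomial coefficients. For example,

$$\sigma_{[k]}^2(t)=\binom{n-k}{m-k}\sum_{l=k}^m\binom{m-k}{l-k}\binom{n-m}{m-l}E_{[k]}\big(E_{[l]}\,Y(X_{[m]})G^t_{[k],[m]}\big)^2 .$$

Below, $c$ and $C$ are positive constants that depend only on $m$, unless other parameters are shown, and may change from line to line. For nonnegative random variables we write $\zeta\preceq\eta$ if

$$P(\zeta>t)\le C\,P(C\eta>t)\qquad\text{for all }t>0 .$$

Let $F(\alpha)$ be the class of nondecreasing functions $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(2t)\le\alpha\Phi(t)$ for all $t$. Convexity is not required.

**Theorem 1.** *For every measurable symmetric kernel $Y$,*

$$\xi\ \preceq\ |T_n|\ \preceq\ N^{m-1}(\xi_1+\dots+\xi_N). \tag{2}$$

*With $T$ in place of $T_n$, the right inequality holds for every system of order $m$, and the left one holds for every nonnegative system.*

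**Theorem 2.** *Let $\eta\ge0$ be any random variable, and let $\eta_i$ be copies of it, independent of each other and of $N$. There are nonnegative symmetric statistics $T_n$, $n\ge m$, of order $m$, with the law of the sample depending on $n$, such that:*

1. *$\eta\preceq\xi\preceq\eta$ for every $n$;*
2. *$T_m\preceq\eta$;*
3. *$T_n$ converges in law to a variable $T_\infty$ with $N^{m-1}(\eta_1+\dots+\eta_N)\preceq T_\infty$.*

**Theorem 3.** *Let $\Phi\in F(\alpha)$ and $\Lambda=\int\Phi\,d\nu$. In the symmetric case, and for every nonnegative system,*

$$c(m,\alpha)\,\Lambda\le E\Phi(|T|)\le C(m,\alpha)\,\Lambda. \tag{3}$$

*In the symmetric case*

$$\Lambda=\sum_{k=0}^m\binom nk E\,\Phi(s_{[k]})\,\mathbf 1\{s_{[k]}>s_K\text{ for all }K\subsetneq[k]\}.$$

*For an arbitrary system and a point $z=(z_1,\dots,z_n)$, let $\Lambda(z)$ be computed from the centred system*

$$f^z_I(x_I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,T(x_J,z_{[n]\setminus J}),$$

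*which has the same sum $T$. With $\Lambda(z)$ in place of $\Lambda$, the right inequality in (3) holds for all $z$. The left one holds on a set of points $z$, depending on $\Phi$, of probability at least $1/2$ under the law of the sample.*

**Theorem 4.** *In the symmetric case let $\mu$ be a median of $T_n$ and let $S_n=(\sum_{J\ne\emptyset}H_J^2)^{1/2}$. For $\Phi\in F(\alpha)$,*

$$c(m,\alpha)\big(\Phi(|\mu|)+E\Phi(S_n)\big)\le E\Phi(|T_n|)\le C(m,\alpha)\big(\Phi(|\mu|)+E\Phi(S_n)\big).$$

For a rearrangement invariant Banach function space $\mathcal E$ on $[0,1]$, put $d(\varepsilon)=\sup_\eta\|\theta_\varepsilon\eta\|_{\mathcal E}/\|\eta\|_{\mathcal E}$. Here $\theta_\varepsilon$ is the indicator of an event of probability $\varepsilon$ independent of $\eta$. Thus $d(\varepsilon)$ is the norm of a dilation, and $d(0+)=0$ means that the corresponding Boyd index is nontrivial.

**Theorem 5.** *Let $m\ge2$. The norms $\|T_n\|_{\mathcal E}$ and $\|\xi\|_{\mathcal E}$ are equivalent, uniformly over all symmetric statistics of order $m$, if and only if $d(0+)=0$.*

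**Remark 1.** Theorem 1 contains the upper Rosenthal bounds of [1]. Let $J=[k]$. Lemma 4 and Markov's inequality give $s_J\le Cn^{m-k}E_JY$ for $Y\ge0$. For completely degenerate $Y$ they give

$$s_J^2\le C\sum_{K\supseteq J}E_JH_K^2\le Cn^{m-k}E_JY^2 .$$

Hence, for $\Phi(t)=t^p$, the $k$-th term of $\Lambda$ is at most $C^p$ times

$$n^{p(m-k)+k}E(E_JY)^p\qquad\text{or}\qquad n^{p(m-k)/2+k}E(E_JY^2)^{p/2},$$

respectively. Moreover, (16) below gives $\|T\|_p\le C(p/\ln p)^m\|\xi\|_p$ for $p\ge2$. This recovers the optimal growth of the constant found in [2].

**Remark 2.** For $m=1$, the right side of (2) is Kruglov's compound Poisson sum. It is bounded in $\exp L$ (see [9]), where $d(0+)\ne0$. So the condition $m\ge2$ in Theorem 5 is essential. Some centring is also essential for arbitrary systems in Theorem 3: if $m=1$, $n=2$, $f_{\{1\}}=1$, $f_{\{2\}}=-1$ and $f_\emptyset=0$, then $T=0$ and $\xi=1$.

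The proofs rest on five lemmas. We shall often use the following observation. When $X_J$ is fixed, $(f_I)_{I\supseteq J}$ is a system of order $m-|J|$ in the remaining variables, and its scales are the $s_I$, $I\supseteq J$. We call it the *system at $J$*. Systems of order $0$ are constants. The Paley–Zygmund inequality is used in the form

$$P\big(|Z|\ge\tfrac12\|Z\|_2\big)\ge\tfrac9{16}\,\|Z\|_2^4/\|Z\|_4^4. \tag{4}$$

The first lemma is a known form of Rosenthal's inequality, also called global hypercontractivity (compare [2], [11]). We include the tensorization proof.

**Lemma 1.** *Let $g_I(X_I)$, $|I|\le m$, be bounded functions with values in a Hilbert space, and let $U_J=\sum_{I\supseteq J}g_I$. If $E_J|U_J|^2\le t^2$ everywhere for all $J$, then $\|U_\emptyset\|_p\le C(p/\ln p)^mt$ for $p\ge2$.*

*Proof.* Put $\rho=(\ln p)/(4p)$. For vectors $a,v$, comparison of second derivatives gives

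$$|a+\rho v|^p-|a|^p-p\rho|a|^{p-2}\langle a,v\rangle\le(|a|+\rho|v|)^p-|a|^p-p\rho|a|^{p-1}|v| .$$

If $|v|\le2|a|$, the right side is at most $\frac12p^2\rho^2e^{2p\rho}|a|^{p-2}|v|^2\le\frac p2|a|^{p-2}|v|^2$. Otherwise it is at most $|v|^p$. Thus, for a centred random vector $v$,

$$E|a+\rho v|^p\le(|a|^2+E|v|^2)^{p/2}+E|v|^p. \tag{5}$$

For any Hoeffding decomposition $\sum_Ku_K$ it follows, by induction on $n$, that

$$E\Big|\sum_K\rho^{|K|}u_K\Big|^p\le\sum_JEw_J^{p/2},\qquad w_J=\sum_{K\supseteq J}E_J|u_K|^2. \tag{6}$$

Indeed, apply (5) in the variable $X_n$. To the first term apply the induction hypothesis for the components $(u_K,u_{K\cup\{n\}})$, viewing the second entry as an element of $L_2$ in $X_n$. This gives the sets $J\not\ni n$. The second term, with $X_n$ fixed, gives the sets $J\ni n$.

Now let $U_\emptyset=\sum_Ku_K$, and let $E^j$ denote integration in $X_j$. Then

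$$\sum_{K\supseteq J}u_K=\prod_{j\in J}(1-E^j)\,U_J,$$

so $w_J\le4^mt^2$. Also $\sum_JEw_J\le2^mE|U_\emptyset|^2\le2^mt^2$. Applying (6) to the components $\rho^{-|K|}u_K$, we get $E|U_\emptyset|^p\le(2^m\rho^{-m}t)^p$. ∎

For a given level $t\ge0$ we abbreviate $G_I=G^t_{\emptyset,I}$, $b_I=b^t_{\emptyset,I}$ for $I\ne\emptyset$, and $\lambda=\lambda(t)=\lambda_\emptyset(t)$. We also put

$$W=\sum_{I\ne\emptyset}b_I,\qquad U_J=U^t_J=\sum_{I\supseteq J}f_IG_I,\qquad M=\max_Js_J .$$

Note that $EW=\lambda$, and that $G_I=1$ exactly when $I$ contains no set $K$ with $b_K=1$. In particular, $U_J=H_J$ for all $J$ on the event $\{W=0\}$.

Part (a) of the next lemma is a version of the section lemma of [10].

**Lemma 2.** *(a) We have $EW^2\le\lambda(\lambda+2^m)$. If $\lambda\le1$, then $E_LW^q\le C(m,q)$ for all $L$ and all integers $q\ge1$.*

*(b) The mass of $\nu$ lies in $[1,m+1]$, and $P(\xi>t)\le m\lambda(t)$ for $t\ge s_\emptyset$. Moreover, $\xi\preceq M\preceq\xi$.*

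*Proof.* (a) For $K\ne\emptyset$ we have $\sum_{I\supseteq K}E_Kb_I\le1$. Indeed, if $s_K>t$, only $I=K$ can contribute. If $s_K\le t$, the sum is at most $\lambda_K(t)\le1$. For any $D\subseteq[n]$, grouping the sets $I$ by $I\cap D$ therefore gives $E_DW\le\lambda+2^{|D|}$. Both claims follow by iterating

$$E_DW^q=\sum_{I\neq\emptyset}E_D\big(b_I\,E_{D\cup I}W^{q-1}\big).$$

(b) Call $I\supsetneq K$ a successor of $K$ if $b^{s_K}_{K,I}=1$. Given $X_K$, the mean number of successors is $\lambda_K(s_K)\le1$. By successive conditioning, the mean number of chains of successors of any fixed length starting at $K$ is also at most $1$.

Let $I$ be a nonempty record. Among its proper subsets of largest scale, take one that is minimal by inclusion. This subset is a record, and $I$ is its successor. Repeating the step, we join $\emptyset$ to $I$ by a chain of at most $m$ steps. Hence the mass of $\nu$ is at most $m+1$. The empty set contributes $1$.

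If $s_I>t\ge s_\emptyset$, the first member $K$ of this chain with $s_K>t$ has $b_K=1$, and at most $m-1$ steps follow it. Thus $\nu(t,\infty)\le m\lambda(t)$.

For $t\ge s_\emptyset$, (1) and (a) give $P(M>t)=P(W>0)\ge\lambda/(1+2^m)$. For $t<s_\emptyset$ we have $P(M>t)=1$. So $\xi\preceq M$. Finally, $M$ is attained at a record, so $P(M>t)\le\nu(t,\infty)$. ∎

**Lemma 3.** *If $\lambda(t)\le1$, then $E_JU_J^2\le Ct^2$ for all $J\ne\emptyset$. If $t\ge s_\emptyset$, then for all $J$ and $p\ge2$,*

$$\big(E_J|U^t_J|^p\big)^{1/p}\le C(p/\ln p)^{m-|J|}\,t. \tag{7}$$

*Proof.* Since $EU_\emptyset^2=\sigma_\emptyset^2(t)$, inequality (7) follows from the first assertion, (1), and Lemma 1 applied with $X_J$ fixed. We prove the first assertion by induction on $m$. For order $0$ there is nothing to prove.

Fix $J\ne\emptyset$ and $X_J$. If $G_J=0$, then $U_J=0$. Otherwise $s_J\le t$, and (7) is available for the system at $J$. It shows that

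$$Z_L=\sum_{I\supseteq L}f_IG^t_{J,I}\qquad\text{satisfies}\qquad E_LZ_L^4\le Ct^4\quad\text{for all }L\supseteq J. \tag{8}$$

Put $a_L=\sum_{J\subseteq K\subseteq L}(-1)^{|L\setminus K|}G_K$. This is a function of $X_L$, and $|a_L|\le2^m$. For $I\supseteq J$ we have $G_I=G_IG^t_{J,I}$ and $G_I=\sum_{J\subseteq L\subseteq I}a_L$. Therefore

$$U_J=\sum_{L\supseteq J}a_LZ_L. \tag{9}$$

Suppose that some $i\in L\setminus J$ belongs to no set $I\subseteq L$ with $b_I=1$. Then $G_{K\cup\{i\}}=G_K$ for all $K\subseteq L$, so $a_L=0$. Consequently $a_L\ne0$ only if $L\setminus J$ lies in the union of the sets counted by $W$. That union has at most $mW$ elements, whence

$$Q:=\sum_{L\supseteq J}|a_L|\le2^m(1+mW)^m .$$

By Lemma 2(a), $E_LQ^2\le C$ for all $L\supseteq J$. From (8), (9) and the Cauchy–Schwarz inequality,

$$E_JU_J^2\le\sum_{L\supseteq J}E_J\big(|a_L|\,E_L(QZ_L^2)\big)\le Ct^2E_JQ\le Ct^2. \qquad ∎$$

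**Lemma 4.** *For all $J$ and all $t>0$,*

$$P_J(H_J^*\ge cs_J)\ge c, \tag{10}$$

$$P\Big(\max_{J\ne\emptyset}|H_J|>ct\Big)\ge c\min(1,\lambda(t)). \tag{11}$$

*Consequently $\xi\preceq H_\emptyset^*$.*

*Proof.* We use induction on $m$, inequality (10) being trivial for order $0$. For $J\ne\emptyset$, (10) holds with some constant $c_0$ by the induction hypothesis for the system at $J$. The variable

$$W'=\sum_{I\ne\emptyset}b_I\mathbf 1\{H_I^*\ge c_0s_I\}$$

satisfies $W'\le W$ and $EW'\ge c_0\lambda$. By Lemma 2(a), $P(W'>0)\ge c_0^2\lambda/(\lambda+2^m)$. This proves (11).

It remains to prove (10) for $J=\emptyset$, and we may assume $s_\emptyset>0$. Choose $t>s_\emptyset/2$ with $t^{-2}\sigma^2+\lambda>1$, where $\sigma^2=\sigma_\emptyset^2(t)=EU_\emptyset^2$. If $\lambda\le1/2$, Lemma 3 gives

$$\sigma^2>t^2/2,\qquad E_JU_J^2\le C\sigma^2\quad\text{for all }J. \tag{12}$$

In that case Lemma 1 and (4) yield $P(|U_\emptyset|\ge\sigma/2)\ge c_1$, with $c_1=c_1(m)\le1$. Since $P(T\ne U_\emptyset)\le\lambda$, this proves (10) when $\lambda\le c_1/2$. When $\lambda>c_1/2$, (10) follows from (11).

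The last assertion follows from (10) at levels $t<s_\emptyset$, and from (1), (11) and Lemma 2(b) at levels $t\ge s_\emptyset$. ∎

For $A\subseteq[n]$ put $T[A]=\sum_{I\subseteq A}f_I$. The next lemma uses random selection in the manner of de la Peña and Montgomery-Smith [12]. For $m=1$, part (b) is due to Montgomery-Smith [13].

We need two standard consequences of hypercontractivity. Let $R$ be a polynomial of degree at most $m$ in the indicators $\mathbf 1\{i\in A\}$ of a random set $A$. Then

$$\|R\|_4\le C(m,\delta)\|R\|_2 \tag{13}$$

in each of the following cases:

- points enter $A$ independently with probability $q\in[\delta,1-\delta]$ (see [14, Chapter 10]);
- $A$ is uniform among the $a$-element subsets of a $b$-element set, with $a/b\in[\delta,1-\delta]$ (this follows from the logarithmic Sobolev inequality of [15], see [16]).

The cases $a=0$ and $a=b$ are trivial. By Minkowski's integral inequality, (13) extends to polynomials in two independent random sets of these kinds.

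**Lemma 5.** *(a) There is a random set $A\subseteq[n]$, independent of the sample and with law depending only on $n$ and $m$, such that $(\sum_JH_J^2)^{1/2}\preceq|T[A]|$ for every system.*

*(b) In the symmetric case $|T_k|\preceq|T_n|$ for $m\le k\le n$. Hence $(\sum_JH_J^2)^{1/2}\preceq|T_n|$.*

*Proof.* (a) Choose $q$ uniformly from $\{j/(m+2):1\le j\le m+1\}$, and include each point in $A$ independently with probability $q$. With the sample and $q$ fixed, the mean of $T[A]^2$ equals

$$\sum_J\big(q(1-q)\big)^{|J|}h_J(q)^2,\qquad h_J(q)=\sum_{I\supseteq J}q^{|I|-|J|}f_I .$$

Each $h_J$ is a polynomial of degree at most $m$ with $h_J(1)=H_J$. Interpolation gives $H_J^2\le C\sum_qh_J(q)^2$. So for some $q$ the mean above is at least $c\sum_JH_J^2$. Apply (13) and (4), and integrate over the sample.

(b) Take a sample consisting of two blocks, of sizes $k$ and $2n$, with $T_k$ computed from the first block. Let $A_a$ consist of $a$ points of the first block and $n-a$ points of the second, the two subsets being uniform and independent. Then $T[A_a]$ has the law of $T_n$. With the sample fixed, its mean is

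$$\pi(a)=\sum_{j=0}^m y_j\binom aj\binom{n-a}{m-j},$$

where $y_j$ is the average of $Y$ over the $m$-element sets having $j$ points in the first block. The polynomial $\pi$ has degree at most $m$, and $\pi(n)=y_m\binom nm$. Since $T_k=y_m\binom km$, we have $|T_k|\le(k/n)^m|\pi(n)|$.

Put $h=\max(1,\lfloor k/(2m)\rfloor)$, so that $k/(4m)\le h\le k/m$. Lagrange interpolation at the nodes $0,h,\dots,mh$ gives

$$|T_k|\le(k/n)^m(m+1)(n/h)^m\max_{0\le l\le m}|\pi(lh)|\le C\max_{0\le l\le m}|\pi(lh)| .$$

At each node $a$, the fractions $a/k$ and $(n-a)/(2n)$ lie in $\{0,1\}\cup[\frac1{4m},1-\frac1{4m}]$. By (13) and (4), for every fixed sample there is a node $a$ such that $|T[A_a]|\ge c|T_k|$ with probability at least $c$. Summing over the nodes and integrating, we obtain $|T_k|\preceq|T_n|$.

The last claim follows from (a) by conditioning on $A$, since $T[A]=0$ when $|A|<m$. ∎

<u>Proof of Theorem 1.</u> By Lemma 4, $\xi\preceq H^*_\emptyset$. For a nonnegative system $H_\emptyset^*=T$. In the symmetric case $H_\emptyset^*\preceq|T_n|$ by Lemma 5(b). This proves the left inequality.

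Now consider an arbitrary system. Let $\mathcal B=\{B_1,\dots,B_r\}$, $r\ge0$, be a family of disjoint nonempty sets with at most $m$ elements each, and let $D$ be their union. For $K\subseteq D$ put

$$V_K^t=\sum_{I:\,I\cap D=K}f_IG^t_{\emptyset,I},\qquad t(K)=\max\big(\{s_\emptyset\}\cup\{s_B:B\in\mathcal B,\ B\cap K\ne\emptyset\}\big).$$

We claim that for every sample there is such a family, consisting of records, for which

$$T=Z_{\mathcal B}:=\sum_{K\subseteq D}V_K^{t(K)}. \tag{14}$$

Having chosen $B_1,\dots,B_{j-1}$, consider the sets disjoint from them. If their largest scale is $s_\emptyset$, stop. Otherwise let $B_j$ be minimal by inclusion among those of largest scale. It is a nonempty record. If $B_j$ is the first chosen set that meets $I$, all subsets of $I$ have scale at most $s_{B_j}$. If $I$ meets no chosen set, they have scale at most $s_\emptyset$. In both cases $G^{t(I\cap D)}_{\emptyset,I}=1$, and (14) follows.

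We now fix $\mathcal B$, and a value of $X_D$ at which its members are records. For every fixed $t\ge s_\emptyset$,

$$V_K^t=\sum_{K\subseteq J\subseteq D}(-1)^{|J\setminus K|}U_J^t ,$$

and the left side does not depend on $X_{D\setminus K}$. For an integer $l\ge1$ take $p=(l+2)\ln(l+2)$, so that $p/\ln p\le3l$. Since $|D|\le mr$, (7) gives

$$\big(E_D|V_K^t|^p\big)^{1/p}=\big(E_K|V_K^t|^p\big)^{1/p}\le Ct\sum_{i=0}^{m-|K|}(mr)^il^{m-|K|-i}\le C(l+r)^{m-|K|}t .$$

The levels $t(K)$ are determined by $X_D$, so this bound applies to them. At most $m(mr)^{k-1}$ subsets of $D$ of size $k$ meet a given $B_j$, and $s_{B_j}\ge s_\emptyset$. Summing over $K$, we get

$$\big(E_D|Z_{\mathcal B}|^p\big)^{1/p}\le Cq_l,\qquad q_l=(l+r)^{m-1}\big(ls_\emptyset+s_{B_1}+\dots+s_{B_r}\big).$$

By Markov's inequality, $P_D(|Z_{\mathcal B}|>C_1q_l)\le e^{-p}\le1/(l+1)!$ with $C_1=C_1(m)$. Hence, for $x>0$,

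$$P_D(|Z_{\mathcal B}|>C_1x)\le\sum_{l\ge1}\frac{\mathbf 1\{q_l>x\}}{l!}. \tag{15}$$

To see this, take the first $l$ with $q_l>x$. For $l=1$ the bound is trivial, and for $l>1$ we use $q_{l-1}\le x$. If there is no such $l$, the left side vanishes.

Multiply (15) by the indicator that all members of $\mathcal B$ are records, integrate, and sum over $\mathcal B$. The scale of $B$ and the event that $B$ is a record depend only on $X_B$, so they are independent for disjoint sets. Each family has $r!$ orderings. Write $\Sigma_k=\xi_1+\dots+\xi_k$. Using (14), Lemma 2(b) and $\xi_i\ge s_\emptyset$, we obtain

$$P(|T|>C_1x)\le\sum_{r\ge0}\sum_{l\ge1}\frac1{r!\,l!}\int\mathbf 1\big\{(l+r)^{m-1}(ls_\emptyset+t_1+\dots+t_r)>x\big\}\,d\nu^{\otimes r}$$

$$\le\sum_{r\ge0}\sum_{l\ge1}\frac{(m+1)^r}{r!\,l!}P\big((l+r)^{m-1}\Sigma_{l+r}>x\big)\le\sum_{k\ge1}\frac{(m+2)^k}{k!}P(k^{m-1}\Sigma_k>x).$$

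For $k\in\{2j-1,2j\}$ we have $P(k^{m-1}\Sigma_k>x)\le2P(2^mj^{m-1}\Sigma_j>x)$. Also $(m+2)^k/k!\le C/j!$, because $k!\ge j!\,(j-1)!$. The last series is therefore at most $C\,P(2^mN^{m-1}\Sigma_N>x)$. ∎

<u>Proof of Theorem 2.</u> Let $X_i=(\beta_i,\eta_i)$, where the $\beta_i$ are independent indicators with mean $1/n$, independent of the $\eta_i$. Take

$$Y=\beta_1\cdots\beta_m(\eta_1+\dots+\eta_m).$$

With $\kappa=\sum_i\beta_i$ we have $T_n=\binom{\kappa-1}{m-1}\sum_i\beta_i\eta_i$ when $\kappa\ge m$, and $T_n=0$ otherwise. Assertion 2 is clear.

The limit in law is $T_\infty=\binom{N-1}{m-1}(\eta_1+\dots+\eta_N)\mathbf 1\{N\ge m\}$. On $\{N\ge m\}$ it is at least $cN^{m-1}\sum_{i\le N}\eta_i$. Furthermore,

$$P\Big(N<m,\ N^{m-1}\sum_{i\le N}\eta_i>t\Big)\le P\Big(m^{m-1}\sum_{i\le m}\eta_i>t\Big)\le e\,m!\,P(m^{m-1}T_\infty>t).$$

This proves assertion 3.

By Lemma 2(b), it suffices to prove assertion 1 for $M$. Since $s_I=Y(X_I)$ for $|I|=m$,

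$$P(M>t)\ge P(\kappa\ge m)P(\eta>t)\ge cP(\eta>t).$$

Conversely, let $c_0$ be the constant in (10), and put $a=\inf\{t\ge0:P(\eta>t)\le c_0/3\}$. With $P_J$-probability at least $1-2c_0/3$, we have $\sum_{i\notin J}\beta_i\le3/c_0$ and $\beta_i\eta_i\le a$ for all $i\notin J$. On this event $H_J^*\le C(a+\sum_{j\in J}\beta_j\eta_j)$. The event meets the one in (10), so $s_J$ satisfies a bound of the same form. Hence $M\le C\max(a,\max_i\beta_i\eta_i)$. The last maximum exceeds $t$ with probability at most $(3/c_0)P(\eta>t)$, both for $t<a$ and for $t\ge a$. ∎

<u>Proof of Theorem 3.</u> Since $\Sigma_N\le N\max_{i\le N}\xi_i$,

$$P(N^{m-1}\Sigma_N>t)\le E\,N\mathbf 1\{N^m\xi>t\}=P\big((1+N)^m\xi>t\big).$$

Thus for every system

$$|T|\preceq(1+N)^m\xi. \tag{16}$$

The relation $\zeta\preceq\eta$ implies $E\Phi(\zeta)\le C(m,\alpha)E\Phi(\eta)$. Also $\Phi(ut)\le\alpha u^{\log_2\alpha}\Phi(t)$ for $u\ge1$, and $N$ has all moments. So (16), the left inequality of Theorem 1 and Lemma 2(b) give (3).

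For the centred system, the expression defining $f_I^z$ vanishes for sets with more than $m$ elements. Möbius inversion therefore gives

$$\sum_{I\subseteq A}f^z_I(x_I)=T(x_A,z_{[n]\setminus A})\qquad\text{for every }A\subseteq[n].$$

In particular its sum is $T$, and the right inequality holds for all $z$. By Lemmas 4 and 5(a),

$$\Lambda(z)\le C(m,\alpha)\,E\Phi\big(|T(X_A,z_{[n]\setminus A})|\big).$$

Substitute for $z$ an independent copy $X'$ of the sample. The vector $(X_A,X'_{[n]\setminus A})$ has the law of the sample, so $E\Lambda(X')\le C(m,\alpha)E\Phi(|T|)$. Markov's inequality completes the proof. ∎

<u>Proof of Theorem 4.</u> The left inequality follows from Lemma 5(b) and from $P(|T_n|\ge|\mu|)\ge1/2$. For the right one it suffices, by Theorem 3, to show that $\xi\preceq|\mu|+S_n$. Levels $t\ge s_\emptyset$ are covered by (11) and Lemma 2(b). It remains to prove, when $s_\emptyset>0$, that

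$$P(|\mu|+S_n\ge cs_\emptyset)\ge c. \tag{17}$$

Choose $t$ and $\sigma$ as in the proof of Lemma 4. By (11) we may assume $\lambda\le\varepsilon$, where $\varepsilon=\varepsilon(m)\le1/4$ is fixed below. Then (12) holds.

Suppose that $\operatorname{Var}U_\emptyset\le\sigma^2/100$. Then $|EU_\emptyset|\ge0.99\sigma$, and

$$P(|T_n-EU_\emptyset|>\sigma/2)\le1/25+\varepsilon<1/2 .$$

Hence $|\mu|\ge0.49\sigma$, which gives (17).

Otherwise put $g_I=f_IG_I$ and $\mathbf U_J=\sum_{I\supseteq J}g_I\mathbf 1_I$, where $\mathbf 1_I\in\mathbb R^n$ is the indicator vector of $I$. The coordinates of $\mathbf U_\emptyset$ are the $U_{\{i\}}$. Since $U_\emptyset-U_{\{i\}}$ does not depend on $X_i$, the Efron–Stein inequality gives

$$E|\mathbf U_\emptyset|^2\ge\operatorname{Var}U_\emptyset>\sigma^2/100 .$$

By symmetry, $E_Jg_Ig_{I'}=E_J(E_{I\cap I'}g_I)^2\ge0$ for $m$-element sets $I,I'\supseteq J$. Therefore

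$$E_J|\mathbf U_J|^2=\sum_{I,I'\supseteq J}|I\cap I'|\,E_Jg_Ig_{I'}\le mE_JU_J^2\le C\sigma^2 .$$

Lemma 1 and (4) give $P(|\mathbf U_\emptyset|\ge\sigma/20)\ge c_2$, where $c_2$ does not depend on $\varepsilon$. On $\{W=0\}$ we have $|\mathbf U_\emptyset|\le S_n$. Taking $\varepsilon=\min(1/4,c_2/2)$, we obtain (17). ∎

<u>Proof of Theorem 5.</u> If $\zeta\preceq\eta$ with an integer constant $C$, then $\|\zeta\|_{\mathcal E}\le C^2\|\eta\|_{\mathcal E}$. Indeed, a copy of $\zeta$ splits into $C$ disjointly supported, identically distributed parts, each stochastically smaller than $C\eta$. Thus $\|\xi\|_{\mathcal E}\le C\|T_n\|_{\mathcal E}$ in every space $\mathcal E$.

The function $d$ is nondecreasing and submultiplicative. If $d(0+)=0$, it follows that $d(\varepsilon)\le C(\mathcal E)\varepsilon^\gamma$ for some $\gamma>0$. Then (16) gives

$$\|T_n\|_{\mathcal E}\le C\sum_{k\ge0}(1+k)^m\,d\Big(\frac1{e\,k!}\Big)\|\xi\|_{\mathcal E}\le C(m,\mathcal E)\|\xi\|_{\mathcal E}.$$

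Conversely, assume that the norms are equivalent. Take the statistics from the proof of Theorem 2, with $0\le\eta\in\mathcal E$. Since $\xi\preceq\eta$, we have $\|T_n\|_{\mathcal E}\le C(m,\mathcal E)\|\eta\|_{\mathcal E}$. On the other hand, $T_n\ge\binom{n-1}{m-1}\beta_1\cdots\beta_n\,\eta_1$. Hence

$$\binom{n-1}{m-1}\,d(n^{-n})\le C(m,\mathcal E)\qquad\text{for all }n\ge m .$$

For $m\ge2$ this forces $d(0+)=0$. ∎

**References**

1. R. Ibragimov, Sh. Sharakhmetov. Moment inequalities for symmetric statistics (in Russian). arXiv preprint, May 2000.
2. E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, Birkhäuser, 2000, 13–38.
3. R. Adamczak. Moment inequalities for U-statistics. *Ann. Probab.* 34 (2006), 2288–2314.
4. R. Meller. Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.
5. M. Rzeszut. Weighted and multivariate Johnson–Schechtman inequalities with application to interpolation theory. arXiv:1906.01448.
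6. M. J. Klass, K. Nowicki. Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized U-statistics. *Ann. Probab.* 25 (1997), 1471–1501.
7. M. J. Klass, K. Nowicki. A symmetrization-desymmetrization procedure for uniformly good approximation of expectations involving arbitrary sums of generalized U-statistics. *Ann. Probab.* 28 (2000), 1884–1907.
8. W. B. Johnson, G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* 17 (1989), 789–808.
9. S. V. Astashkin, F. A. Sukochev. Series of independent random variables in rearrangement invariant spaces: an operator approach. *Israel J. Math.* 145 (2005), 125–156.
10. R. Latała, J. Zinn. Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.* 28 (2000), 1908–1924.
11. N. Keller, N. Lifshitz, O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356.
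12. V. H. de la Peña, S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23 (1995), 806–816.
13. S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* 14 (1993), 281–285.
14. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
15. T.-Y. Lee, H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* 26 (1998), 1855–1873.
16. Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.* 23 (2016), P1.23.

**Summary.** For a symmetric statistic of any order $m$ in independent identically distributed variables, with an arbitrary real kernel, we bound the tail from below by that of an explicit variable $\xi$ and from above by that of $N^{m-1}(\xi_1+\dots+\xi_N)$, with $N$ Poisson. The constants depend only on $m$, and up to such constants both bounds are best possible in terms of $\xi$. Two-sided Rosenthal and Khintchine inequalities follow for all functions of moderate growth. For $m\ge2$, the Rosenthal inequality holds in a rearrangement invariant Banach space exactly when the norms of the contracting dilations tend to zero.
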